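# A Short Proof and a Correction of the Phase Gain in Covert Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qiao, Cao, Zhang, Xu and Liu compared three random codebooks for covert communication over a complex additive white Gaussian noise (AWGN) channel: BPSK, 2N-PSK, and N-BPSK, in which one secret angle rotates a whole BPSK codeword. Their main theorem fixes $N\ge2$, $\epsilon\in(0,1)$ and the signal-to-noise ratio $2\sqrt{\epsilon/n}$ at blocklength $n$. It states that the adversary's Kullback–Leibler (KL) divergence is $\epsilon+\mathcal O(\epsilon^{3/2}n^{-1/2})$ for BPSK and asymptotically half of this for the other two codebooks. We derive the BPSK and 2N-PSK statements in full from one elementary two-sided bound. The N-BPSK statement is false as written. One application of the central limit theorem gives the true limiting ratio, which exceeds $1/2$ for every such $\epsilon$. It equals $1/2+\epsilon/4+\mathcal O(\epsilon^2)$ for $N=2$ and $1/2+\epsilon/8+\mathcal O(\epsilon^2)$ for $N\ge3$, so the claimed gain of 2 is recovered as $\epsilon\to0$.

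## I. Introduction

A transmitter may need to conceal that it is transmitting at all. In the usual model, Alice sends a message to Bob while an adversary, Willie, tests whether his observations are pure noise. Bash, Goeckel and Towsley [1] showed that $n$ uses of an AWGN channel then carry on the order of $\sqrt n$ bits. The constant in this square root law was studied in [2], [3].

Alice can do better when some parameter of her signal is hidden from Willie. A secret transmission time is treated in [4], [5]. Qiao et al. [6] considered a secret phase, set by an intelligent reflecting surface (IRS). According to their Theorem 1, randomizing over $N\ge2$ equally spaced angle pairs halves Willie's KL divergence relative to binary phase shift keying (BPSK). This is asserted both when the pair is redrawn for each symbol and when it is drawn once per codeword. Their derivation uses fourth-order trigonometric sums, an expansion of the logarithm of a mixture, and three moments of an $n$-letter likelihood ratio, with the calculations spread over four appendices.

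For symbolwise randomization, the factor 2 has earlier roots. It is equivalent to the gap between BPSK and QPSK in the low-power expansion of mutual information, due to Verdú [7] and developed by Prelov and Verdú [8]. Bullock et al. [9] established the advantage of QPSK for covert bosonic channels by differentiating the divergence four times. For codewordwise randomization, we know of no analysis other than [6].

This paper reduces all three codebooks to one function, the divergence of a single noisy PSK symbol from noise. We bound this function on both sides using only the mean, covariance and radius of the constellation. That settles the two symbolwise codebooks. A central limit argument then shows that a randomly rotated BPSK codeword looks to Willie like one Gaussian shift together with one noisy $N$-PSK symbol. The divergence of that symbol is positive and is missing from [6]. Thus one of the three assertions of their theorem cannot be proved as stated, and we replace it by the exact value.

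The tools are standard. The maximum-entropy lower bound is the usual covert converse argument [2]. Comparison of KL and $\chi^2$ divergences under a bound on the likelihood ratio is discussed in [10]. Computing the second moment of a mixture from two independent copies is Ingster's method [11]; a second-moment bound for covert mixtures appears in [5]. The passage to a Gaussian limit is Le Cam's local asymptotic normality [12, Ch. 7], which we verify directly. No result of [6]–[9] is used in our proof.

Section II sets up the model and Section III states the result. The entire proof consists of Section IV and Appendix A. Section V evaluates the bounds, and Section VI concludes.

## II. Prerequisites

### A. System Model

Alice reflects a carrier with coefficients $c_1,\dots,c_n\in\mathbb C$. After removing the direct path, Willie observes
$$Ae^{\mathrm j\theta_0}c_i+\sigma Z_i,\qquad i=1,\dots,n.$$
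We identify $\mathbb C$ with $\mathbb R^2$, and the $Z_i=(x_i,y_i)$ are independent standard Gaussian vectors. As in the distributions [6, (11)–(13)], the gain $A>0$ and the angle $\theta_0$ are known constants, and Willie's distribution is averaged over the random codebook. Logarithms are natural.

### B. Codebook Construction

Each symbol has the form $c_i=\pm\beta e^{\mathrm j\phi_i}$, with fair signs that are independent of each other and of the angles.

1. **BPSK:** every $\phi_i$ equals a fixed angle $\theta$.
2. **2N-PSK:** the $\phi_i$ are independent and uniform on $\{t\pi/N:1\le t\le N\}$.
3. **N-BPSK:** every $\phi_i$ equals $\theta+T\pi/N$, for a single secret $T$ uniform on $\{1,\dots,N\}$.

### C. Hypothesis Test

Willie tests silence against transmission. Let $\mathcal D_B$, $\mathcal D_{2N}$ and $\mathcal D_{NB}$ be the KL divergences of his distribution under the three codebooks from his distribution under silence. Scaling and rotating the observations preserve these divergences. We therefore divide by $\sigma$, take $\theta_0=\theta=0$, and put $\rho=A^2\beta^2/\sigma^2$.

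Write $u(\phi)=(\cos\phi,\sin\phi)$ and $f(x)=x\log x$. A distribution with likelihood ratio $p$ relative to standard Gaussian noise $Z$ has divergence $\mathbb E f(p(Z))$. A shift by $a$ has likelihood ratio $\ell_a(z)=e^{a\cdot z-|a|^2/2}$, and the Gaussian moment generating function gives
$$\mathbb E[\ell_a(Z)\ell_b(Z)]=e^{a\cdot b}.\tag{1}$$

For $M\ge2$ and $r>0$, the likelihood ratio and divergence of one $M$-PSK symbol of energy $r$ are
$$p_{M,r}=\frac1M\sum_{t=1}^M\ell_{\sqrt r\,u(2\pi t/M)},\qquad d_M(r)=\mathbb E f(p_{M,r}(Z)).\tag{2}$$
Let $k_M$ be the dimension spanned by this constellation, so $k_2=1$ and $k_M=2$ for $M\ge3$.

A BPSK symbol in direction $t\pi/N$ has likelihood ratio
$$L_t(z)=e^{-\rho/2}\cosh\big(\sqrt\rho\,u(t\pi/N)\cdot z\big).$$
Hence $\mathcal D_{NB}=\mathbb E f(\Lambda_n)$, where
$$\Lambda_n=\frac1N\sum_{t=1}^N\Lambda_{n,t},\qquad \Lambda_{n,t}=\prod_{i=1}^nL_t(Z_i).\tag{3}$$

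### D. Problem Formulation

**Definition 1** (following [6]). The phase gain is measured by the ratios
$$\alpha_1(N)=\lim_{n\to\infty}\frac{\mathcal D_{2N}}{\mathcal D_B},\qquad \alpha_2(N)=\lim_{n\to\infty}\frac{\mathcal D_{NB}}{\mathcal D_B},$$
where all three codebooks use the same amplitude $\beta=\beta(n)$.

## III. Main Result

**Theorem 1.** *Fix $N\ge2$ and $0<\epsilon<1$, and let $\beta=(4\epsilon/n)^{1/4}\sigma/A$. Then*
$$\mathcal D_B=\epsilon+\mathcal O(\epsilon^{3/2}n^{-1/2}),\tag{4}$$
$$\alpha_1(N)=\frac12,\tag{5}$$
$$\alpha_2(N)=\frac12+\frac{d_N(\epsilon)}{\epsilon}.\tag{6}$$
*The last term satisfies*
$$0<\frac{d_N(\epsilon)}{\epsilon}=\frac{\epsilon}{4k_N}+\mathcal O(\epsilon^2).\tag{7}$$
*All implied constants are absolute. In particular, $\alpha_2(N)\to1/2$ as $\epsilon\to0$, uniformly in $N$.*

Statements (4) and (5) are exactly those of [6, Theorem 1]. Its remaining statement is $\alpha_2(N)=1/2$. By (6) and (7), this fails for every admissible $N$ and $\epsilon$, although it is correct to leading order in $\epsilon$.

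**Remark 1** (Source of the discrepancy). Section IV-C of [6] expands $\log(1+\Psi)$ with $\Psi=\Lambda_n-1$, treating $\Psi$ as $\mathcal O(\beta^2)$. This describes the limit $\beta\to0$ at fixed $n$. In the theorem, however, $n\beta^4$ is constant, and (11) below shows that $\Psi$ does not tend to zero. The remainder written $\mathcal O(\beta^8)$ in [6, (46)] contains a multiple of $n^2\beta^8$, which is of order $\epsilon^2$.

There is also a quick independent check. Since $\Lambda_n\ge\Lambda_{n,t}/N$, we always have $\mathcal D_{NB}\ge\mathcal D_B-\log N$. The calculation in [6] makes no use of $\epsilon<1$, yet its conclusion $\mathcal D_{NB}\to\epsilon/2$ would contradict this inequality for $\epsilon>2\log N$.

**Remark 2** (A regime with ratio exactly $1/2$). For all $n\ge1$, $N\ge2$ and $\rho>0$,
$$0\le\mathcal D_{NB}-\mathcal D_{2N}\le\tfrac18n^2\rho^4e^{3\rho}.\tag{8}$$
Together with Lemma 1 below, this gives $\alpha_1(N)=\alpha_2(N)=1/2$ for any positive amplitudes with $n\beta^4\to0$. Appendix B proves (8), which is not needed for Theorem 1.

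## IV. Proof of Achievability

The amplitude in Theorem 1 corresponds to $\rho=2\sqrt{\epsilon/n}<2$. We apply the following lemma once for each codebook.

**Lemma 1.** *For $M\ge2$, $r>0$ and $k=k_M$,*
$$0<\frac r2-\frac k2\log\Big(1+\frac rk\Big)\le d_M(r)\le\frac{r^2}{4k}e^{3r/2}.$$
*Consequently $d_M(r)=r^2/(4k)+\mathcal O(r^3)$ for $0<r\le2$, with an absolute constant.*

Appendix A contains the proof.

### A. BPSK

The symbols are independent, so
$$\mathcal D_B=n\,d_2(\rho)=\frac{n\rho^2}{4}+\mathcal O(n\rho^3)=\epsilon+\mathcal O(\epsilon^{3/2}n^{-1/2}).$$
This is (4).

### B. 2N-PSK

The symbols are again independent, but now $k_{2N}=2$. Hence
$$\mathcal D_{2N}=n\,d_{2N}(\rho)=\frac\epsilon2+\mathcal O(\epsilon^{3/2}n^{-1/2}),$$
which gives (5).

### C. N-BPSK

We find the limit in distribution of $\Lambda_n$ and then take expectations.

Fix $t$ and put $\xi_i=u(t\pi/N)\cdot Z_i$. These are independent standard normal variables. The estimate $\log\cosh x=x^2/2-x^4/12+\mathcal O(x^6)$ holds on all of $\mathbb R$: use Taylor's theorem for $|x|\le1$, and $0\le\log\cosh x\le|x|$ otherwise. Therefore
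$$
\begin{aligned}
\log\Lambda_{n,t}&=\sqrt{\frac\epsilon n}\sum_{i=1}^n(\xi_i^2-1)-\frac{\epsilon}{3n}\sum_{i=1}^n\xi_i^4+\mathcal O\Big(n^{-3/2}\sum_{i=1}^n\xi_i^6\Big)\\
&=\sqrt{\frac\epsilon n}\sum_{i=1}^n(\xi_i^2-1)-\epsilon+o_P(1),
\end{aligned}\tag{9}
$$
by the law of large numbers and $\mathbb E\xi_i^4=3$. Here $o_P(1)$ tends to zero in probability.

The double-angle formulas separate out the dependence on $t$:
$$\xi_i^2-1=G_i+u(2\pi t/N)\cdot V_i,\qquad G_i=\frac{x_i^2+y_i^2}{2}-1,\quad V_i=\Big(\frac{x_i^2-y_i^2}{2},\,x_iy_i\Big).\tag{10}$$
The variables $x_i^2-1$, $y_i^2-1$ and $x_iy_i$ are centered and uncorrelated, with variances $2$, $2$ and $1$. So $(G_i,V_i)$ is centered with identity covariance. By the central limit theorem, $n^{-1/2}\sum_i(G_i,V_i)$ converges in distribution to a standard Gaussian vector $(G,V)\in\mathbb R\times\mathbb R^2$.

Substitute (10) into (9), exponentiate, and average over the $N$ values of $t$. Slutsky's lemma and the continuous mapping theorem give
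$$\Lambda_n\ \xrightarrow{\ d\ }\ \Lambda:=e^{\sqrt\epsilon\,G-\epsilon/2}\;p_{N,\epsilon}(V).\tag{11}$$

By convexity and (1),
$$\mathbb E\Lambda_n^2\le\frac1N\sum_{t=1}^N\mathbb E\Lambda_{n,t}^2=(\cosh\rho)^n\le e^{n\rho^2/2}=e^{2\epsilon}.$$
Since $|f(x)|\le1+x^{3/2}$, the variables $f(\Lambda_n)$ are bounded in $L^{4/3}$. Convergence in distribution together with boundedness in some $L^q$, $q>1$, implies convergence of means [12, Sec. 2.5]. Thus $\mathcal D_{NB}\to\mathbb E f(\Lambda)$.

The two factors of $\Lambda$ are independent with mean one, and $f(ab)=bf(a)+af(b)$. Their divergences therefore add. The first factor is the likelihood ratio of a Gaussian shift by $\sqrt\epsilon$, whose divergence is $\epsilon/2$. Hence
$$\lim_{n\to\infty}\mathcal D_{NB}=\frac\epsilon2+d_N(\epsilon).$$
Dividing by $\mathcal D_B\to\epsilon$ proves (6), and Lemma 1 with $(M,r)=(N,\epsilon)$ proves (7). ∎

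## V. Numerical Results

Formula (6) removes the need for an $n$-dimensional simulation. Combined with Lemma 1, it gives
$$1-\frac{k_N}{2\epsilon}\log\Big(1+\frac{\epsilon}{k_N}\Big)\le\alpha_2(N)\le\frac12+\frac{\epsilon}{4k_N}e^{3\epsilon/2}.$$
The table lists these intervals, rounded outward.

| $\epsilon$ | $\alpha_2(2)$ | $\alpha_2(N)$ for any $N\ge3$ |
|---|---|---|
| 0.01 | [0.5024, 0.5026] | [0.5012, 0.5013] |
| 0.1 | [0.5234, 0.5291] | [0.5120, 0.5146] |
| 0.5 | [0.5945, 0.7647] | [0.5537, 0.6324] |

The correction is small when the covertness requirement is strict. In each of the first two rows the intervals are disjoint, so at those values of $\epsilon$ the N-BPSK codebook does strictly better with three angle pairs than with two.

## VI. Conclusion and Future Work

The factor 2 is the ratio of the dimensions spanned by the PSK and BPSK constellations. In (10), half of the BPSK divergence comes from the received energy $G_i$ and half from the directional statistic $V_i$. Redrawing the angle for each symbol removes the second half. Drawing it once per codeword reduces that half from $\epsilon/2$ to $d_N(\epsilon)$, which is positive but of order $\epsilon^2$.

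We have treated only uniform, equally spaced angles and the divergence of the codebook-averaged output. A natural next step is to use (11) to study the same scheme under a total variation constraint.

## Appendix A: Proof of Lemma 1

Let $U$ be uniform on $\{u(2\pi t/M):1\le t\le M\}$ and independent of $Z$. When $M=2$, the second coordinate of $\sqrt r\,U+Z$ is independent pure noise, and we discard it. In all cases we then work in $\mathbb R^k$, with
$$|U|=1,\qquad \mathbb EU=0,\qquad \mathbb E\,UU^{\mathsf T}=I_k/k.$$
For $M\ge3$, the last two identities hold because the $M$-th roots of unity sum to zero, as do their squares.

*Lower bound.* The vector $Y=\sqrt r\,U+Z$ has covariance $(1+r/k)I_k$. The Gaussian maximizes differential entropy for a given covariance [13, Theorem 8.6.5], so $h(Y)\le\frac k2\log\big(2\pi e(1+r/k)\big)$. Hence
$$d_M(r)=-h(Y)+\frac k2\log(2\pi)+\frac{k+r}{2}\ \ge\ \frac r2-\frac k2\log\Big(1+\frac rk\Big)>0.$$

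*Upper bound.* Put $p=p_{M,r}(Z)$, so that $\mathbb Ep=1$. Jensen's inequality and $\mathbb EU=0$ give $p\ge e^{-r/2}$. On $[e^{-r/2},\infty)$ we have $f''(x)=1/x\le e^{r/2}$, and therefore
$$f(p)\le(p-1)+\tfrac12e^{r/2}(p-1)^2.\tag{12}$$
Let $U'$ be an independent copy of $U$. Then $U\cdot U'$ is at most $1$, with mean $0$ and second moment $1/k$. By (1) and the inequality $e^x\le1+x+\frac12x^2e^r$ for $x\le r$,
$$\mathbb E(p-1)^2=\mathbb E\,e^{rU\cdot U'}-1\le\frac{r^2e^r}{2k}.$$
Taking expectations in (12) gives the upper bound.

Both bounds equal $r^2/(4k)+\mathcal O(r^3)$ for $0<r\le2$ and $k\in\{1,2\}$, which proves the last assertion. ∎

## Appendix B: Proof of the Bound in Remark 2

Put $\bar L=\frac1N\sum_tL_t=p_{2N,\rho}$ and $\Pi_n=\prod_i\bar L(Z_i)$. Each N-BPSK output symbol has the 2N-PSK marginal, so $\mathbb E[\Lambda_n\log\Pi_n]=\mathcal D_{2N}$. Thus $\mathcal D_{NB}-\mathcal D_{2N}=\mathbb E[\Lambda_n\log(\Lambda_n/\Pi_n)]$ is itself a KL divergence, and is nonnegative. Jensen's inequality gives
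$$\mathcal D_{NB}-\mathcal D_{2N}\le\log\mathbb E\frac{\Lambda_n^2}{\Pi_n}=\log\Big(\frac1{N^2}\sum_{s,t}(1+K_{st})^n\Big),\qquad K_{st}=\mathbb E\frac{(L_s-\bar L)(L_t-\bar L)}{\bar L}.$$

The $K_{st}$ sum to zero, and $K_{tt}$ does not depend on $t$ by rotational symmetry. We use Cauchy–Schwarz, then $\bar L\ge e^{-\rho/2}$ and $\sum_j(L_j-\bar L)^2\le\sum_j(L_j-1)^2$, and finally (1):
$$|K_{st}|\le\frac1N\sum_jK_{jj}\le e^{\rho/2}(\cosh\rho-1)\le\tfrac12\rho^2e^{3\rho/2}=:\kappa.$$
Since $1+K_{st}=\mathbb E[L_sL_t/\bar L]>0$, convexity of the exponential yields
$$(1+K_{st})^n\le e^{nK_{st}}\le\cosh(n\kappa)+\frac{K_{st}}{\kappa}\sinh(n\kappa).$$
Averaging over $s,t$ gives $\mathcal D_{NB}-\mathcal D_{2N}\le\log\cosh(n\kappa)\le n^2\kappa^2/2$, which is (8). ∎

## References

[1] B. A. Bash, D. Goeckel, and D. Towsley, "Limits of reliable communication with low probability of detection on AWGN channels," *IEEE J. Sel. Areas Commun.*, vol. 31, no. 9, 2013.

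[2] L. Wang, G. W. Wornell, and L. Zheng, "Fundamental limits of communication with low probability of detection," *IEEE Trans. Inf. Theory*, vol. 62, no. 6, 2016.

[3] M. R. Bloch, "Covert communication over noisy channels: A resolvability perspective," *IEEE Trans. Inf. Theory*, vol. 62, no. 5, 2016.

[4] B. A. Bash, D. Goeckel, and D. Towsley, "Covert communication gains from adversary's ignorance of transmission time," arXiv:1403.1013.

[5] S.-Y. Wang, K. S. K. Arumugam, and M. R. Bloch, "Bounds on covert capacity with sub-exponential random slot selection," arXiv:2409.07777.

[6] S. Qiao, D. Cao, Q. Zhang, Y. Xu, and G. Liu, "Covert communication gains from adversary's uncertainty of phase angles," arXiv:2210.05084.

[7] S. Verdú, "Spectral efficiency in the wideband regime," *IEEE Trans. Inf. Theory*, vol. 48, no. 6, 2002.

[8] V. V. Prelov and S. Verdú, "Second-order asymptotics of mutual information," *IEEE Trans. Inf. Theory*, vol. 50, no. 8, 2004.

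[9] M. S. Bullock, C. N. Gagatsos, S. Guha, and B. A. Bash, "Fundamental limits of quantum-secure covert communication over bosonic channels," arXiv:1907.04228.

[10] I. Sason and S. Verdú, "$f$-divergence inequalities," *IEEE Trans. Inf. Theory*, vol. 62, no. 11, 2016.

[11] Yu. I. Ingster and I. A. Suslina, *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

[12] A. W. van der Vaart, *Asymptotic Statistics*. Cambridge University Press, 1998.

[13] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed. Wiley, 2006.
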